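\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}[2]{D_{KL}(#1 \,\|\, #2)}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Dynamic Regret of Mean-Field Neural Networks in Diffusion Environments: A Short Proof at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
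\maketitle

\begin{abstract}
Bayraktar, Han, and Zhang bounded the dynamic regret of a mean-field two-layer network that is trained online on diffusion data. Their proof needs a high-temperature condition, gradient estimates for the parameter density, and an It\^o formula along the implicitly defined instantaneous optimizer. We give a short proof that needs none of these. It replaces the optimal value by an explicit lower bound that is exact at the initial time. The regret estimate then follows from the ordinary It\^o formula and classical entropy inequalities. The resulting bound holds at every temperature and implies theirs term by term.
\\[2ex]
\noindent\textbf{Keywords}: Dynamic regret, mean-field Langevin dynamics, convex duality, logarithmic Sobolev inequality.
\\[2ex]
\noindent\textbf{Mathematics Subject Classification:} 60H30, 60J60, 68T07.
\end{abstract}

\section{Introduction}

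A learner who observes a stream of data must update its model while the best model keeps changing. Dynamic regret measures the cost of this lag by comparing the learner's loss with the smallest loss available at each instant. \cite{BHZ} study this quantity for an infinitely wide two-layer network, trained by noisy gradient descent on data that follow an It\^o diffusion. Their main dynamic regret bound, Theorem 4.13 of that paper, is linear in the horizon and explicit in the variation of the data, the temperature $\beta$, and the weight decay $\lambda$.

Their proof differentiates the gap between the learner's free energy and the optimal value, which takes three preparations. A Polyak-Lojasiewicz (PL) inequality is obtained by perturbation under a high-temperature condition (their Lemma 4.11). The optimizer is differentiated in the data through the implicit function theorem, giving an It\^o formula with several sensitivity terms (their Lemma 4.12). Finally, the Wasserstein chain rule is justified by a regularity theorem whose proof involves mollification, a Hamilton-Jacobi-Bellman equation, and reflection coupling (their Proposition 3.3, Theorem 3.5, and Lemma A.1).

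This paper proves the bound without these preparations. The argument has the following parts.
\begin{itemize}
\item[(1)] Completing a square gives a family of explicit lower bounds on the optimal value, indexed by a real number (Lemma \ref{lem:dual}). We take the one that is exact at time zero and keep it for all time. It differs from the free energy of a fixed Gaussian by a log-Laplace transform whose derivatives are of order $1/\beta$ (Lemma \ref{lem:g}). Neither the optimizer nor the optimal value is differentiated.

\item[(2)] Lemma \ref{lem:diss} obtains the required entropy dissipation by freezing the potential on short intervals. It uses no regularity of the parameter density and no calculus in the Wasserstein space.

\item[(3)] Theorem \ref{thm:main} combines these facts with It\^o's formula. It implies \citet[Theorem 4.13]{BHZ} and holds for all $\beta,\lambda>0$. For the mean-field dynamic regret, this removes a temperature condition whose relaxation is proposed in Section 7 of that paper.
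\end{itemize}
We use no result of \cite{BHZ}. Their separate estimates for the static regret and for finitely many particles are not reproved here.

Several ideas come from earlier work. The mean-field description of two-layer networks was developed by \cite{MMN} and \cite{CB}, among others. For a fixed objective, \cite{NWS} and \cite{Chizat} prove exponential convergence at every temperature. They bound the optimality gap by the relative entropy with respect to a proximal Gibbs measure, and \cite{NWS} identify this entropy with a duality gap. Lemma \ref{lem:dual} is a scalar form of their duality, and their idea is what removes the temperature condition. Inserted into the proof of \cite{BHZ}, it would replace the PL lemma but leave the other two preparations in place; items (1) and (2) dispose of those. Our last step, which absorbs an error term by the inequalities of Talagrand and Young, follows \cite{BHZ}. Langevin diffusions with prescribed moving targets are analyzed by \cite{HZ} and \cite{XZZ}. The latter also apply the decay for a fixed target on successive intervals, and measure each switch by a divergence between consecutive targets. Related regret bounds appear in \cite{GHLR} under displacement convexity and in \cite{PFS} under a Euclidean PL condition.

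Section \ref{sec:formulation} recalls the model. Section \ref{sec:properties} lists the assumptions and the classical results we use, and states the dissipation inequality. Section \ref{sec:regret} presents the regret bound, and Section \ref{sec:future} mentions remaining questions. The appendix contains the proofs.

{\bf Notation}. Vectors carry the Euclidean norm, and matrices and tensors the Frobenius norm; both are written $|\cdot|$. The operators $\nabla$ and $\Delta$ act on the parameter $\theta\in\R^d$. We write $\ang{\mu,f}=\int f\,d\mu$, and $\cP_2(\R^d)$ for the probability measures with a finite second moment. Relative entropy is $D_{KL}$, and $\cW_p$ is the Wasserstein distance of order $p$. We also use
\[
\|\mu-\nu\|_1:=\sup_{\|f\|_\infty\le1}\ang{\mu-\nu,f},
\qquad
\|\mu-\nu\|_{BL}:=\sup_{\|f\|_\infty\le1,\ \mathrm{Lip}(f)\le1}\ang{\mu-\nu,f}.
\]
Thus $\|\mu-\nu\|_{BL}$ is at most $\|\mu-\nu\|_1$ and at most $\cW_2(\mu,\nu)$.

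\section{Formulation}\label{sec:formulation}

The model is that of \cite{BHZ}. The data $Z_t=(X_t,Y_t)\in\R^n\times\R$ satisfy
\begin{equation}\label{eq:data}
dX_t=b_1(t)\,dt+\Sigma_1(t)\,dW_t,\qquad dY_t=b_2(t)\,dt+\Sigma_2(t)\,dW_t.
\end{equation}
Here $W$ is a Brownian motion with augmented filtration $(\cF^W_t)$, the coefficients are progressively measurable, and $Z_0$ is $\cF^W_0$-measurable. The randomness of the training algorithm lives on a second, independent factor of a product probability space. Expectations over the two factors are written $\E$ and $\E_B$, respectively.

\subsection{Mean-field neural networks}
Let $\sigma:\R^n\times\R^d\to\R$ be a feature map, and fix $\lambda,\beta>0$. At a data point $z=(x,y)$, a parameter distribution $\mu\in\cP_2(\R^d)$ has the free energy
\[
F(\mu,z):=\ang{\mu,\sigma(x,\cdot)}^2-2y\ang{\mu,\sigma(x,\cdot)}+\frac{\lambda}{2}\ang{\mu,|\theta|^2}+\beta\int\mu\log\mu\,d\theta,
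\]
which is $+\infty$ if $\mu$ has no density. In terms of the residual $r(\mu,z):=\ang{\mu,\sigma(x,\cdot)}-y$ and the Gaussian measure $\gamma:=\mathcal N(0,\frac{\beta}{\lambda}I_d)$, we have
\begin{equation}\label{eq:centered}
F(\mu,z)-F(\gamma,z)=r(\mu,z)^2-r(\gamma,z)^2+\beta\KL{\mu}{\gamma}.
\end{equation}
The online learner follows the McKean-Vlasov equation
\begin{equation}\label{eq:MV}
d\theta_t=-\big[\lambda\theta_t+2r(\rho_t,Z_t)\nabla\sigma(X_t,\theta_t)\big]dt+\sqrt{2\beta}\,dB_t,\qquad \theta_0\sim\rho_0,
\end{equation}
where $B$ is a Brownian motion independent of $\theta_0$, and $\rho_t$ is the law of $\theta_t$ for the given data path.

\subsection{Regret}
Let $\mu^*_t$ be the minimizer of $F(\cdot,Z_t)$. Lemma \ref{lem:dual} shows that it exists and is unique.
\begin{definition}
The average dynamic regret over $[0,T]$ is
\[
\cR_D(T):=\E\int_0^T\big(F(\rho_t,Z_t)-F(\mu^*_t,Z_t)\big)\,dt.
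\]
\end{definition}

\section{Properties of the mean-field system}\label{sec:properties}

Three assumptions are in force throughout. They are contained in Assumptions 3.1, 3.2, and 3.6 of \cite{BHZ}, where $\rho_0=\gamma$ and further decay of the derivatives of $\sigma$ is required.

\begin{assumption}\label{A:sigma}
The function $\sigma$ is of class $C^2$ and satisfies
\[
|\sigma|\le C_\sigma,\qquad |D_x\sigma|,\,|D_\theta\sigma|\le C_1,\qquad |D^2_{xx}\sigma|,\,|D^2_{x\theta}\sigma|,\,|D^2_{\theta\theta}\sigma|\le C_2.
\]
Moreover, $D^2_{xx}\sigma$ is $C_3$-Lipschitz in $\theta$.
\end{assumption}

\begin{assumption}\label{A:data}
For every $t\ge0$, we have $|Y_t|\le C_z$ almost surely, and
\[
\E[|b_i(t)|^2]^{1/2}\le C_{b,\Sigma},\qquad \E[|\Sigma_i\Sigma_i^\top(t)|^2]^{1/2}\le C_{b,\Sigma},\qquad i=1,2.
\]
\end{assumption}

\begin{assumption}\label{A:init}
The initial law $\rho_0\in\cP_2(\R^d)$ is deterministic, and $\KL{\rho_0}{\gamma}<\infty$.
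\end{assumption}

The symbol $C_*$ stands for a constant determined by $C_\sigma,C_z,C_1,C_2,C_3$ alone, not necessarily the same at each occurrence.

\subsection{Well-posedness}
For a fixed continuous data path, the drift in \eqref{eq:MV} is Lipschitz in $\theta_t$ and $\cW_1$-Lipschitz in $\rho_t$. The usual Picard iteration for McKean-Vlasov equations \citep{Sznitman} therefore gives a unique solution with continuous paths. Like each iterate, $\theta_t$ is a measurable function of $\theta_0$ and of the paths of $B$ and $Z$ up to time $t$. The drift is $-\lambda\theta_t$ plus a uniformly bounded term, so $\sup_{t\le T}\ang{\rho_t,|\theta|^2}$ is bounded by a deterministic constant.

\subsection{Logarithmic Sobolev inequality}
A probability measure $\nu$ satisfies the logarithmic Sobolev inequality $LSI(a)$ if
\[
\ang{\nu,f^2\log f^2}\le\frac{2}{a}\ang{\nu,|\nabla f|^2}\qquad\text{for all smooth $f$ with $\ang{\nu,f^2}=1$.}
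\]
For a bounded function $V$ on $\R^d$, define the Gibbs measure
\[
\Gamma[V]:=\frac{e^{-V/\beta}}{\ang{\gamma,e^{-V/\beta}}}\,\gamma .
\]
We use four classical facts. In the first three, $V$ is a $C^2$ function that is bounded together with its first two derivatives.
\begin{itemize}
\item[(F1)] The measure $\Gamma[V]$ satisfies $LSI(\frac{\lambda}{\beta}e^{-2\|V\|_\infty/\beta})$ \citep{Gross,HS}.
\item[(F2)] If $\Gamma[V]$ satisfies $LSI(a)$, then $\cW_2(\mu,\Gamma[V])^2\le\frac2a\KL{\mu}{\Gamma[V]}$ for all $\mu\in\cP_2(\R^d)$ \citep[Theorem 1]{OV}.
\item[(F3)] If $\Gamma[V]$ satisfies $LSI(a)$, then the marginal laws $p_t$ of the time-homogeneous diffusion with generator $\beta\Delta-(\lambda\theta+\nabla V)\cdot\nabla$ satisfy $\KL{p_t}{\Gamma[V]}\le e^{-2a\beta t}\KL{p_0}{\Gamma[V]}$ \citep[Theorem 5.2.1]{BGL}.
\item[(F4)] Relative entropy is jointly lower semicontinuous under weak convergence \citep[Lemma 1.4.3]{DE}. It satisfies Pinsker's inequality $\|\mu-\nu\|_1^2\le2\KL{\mu}{\nu}$.
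\end{itemize}

\begin{lemma}\label{lem:tilt}
Every bounded measurable $V$ satisfies $\|\Gamma[V]-\gamma\|_1\le\|V\|_\infty/\beta$.
\end{lemma}

The potential that drives \eqref{eq:MV} inherits the roughness of the data and need not be differentiable in time. We therefore state a time-dependent version of (F3) in which no time derivative appears.

\begin{lemma}\label{lem:diss}
Suppose that $V_t(\theta)$, $\nabla V_t(\theta)$, and $D^2_{\theta\theta}V_t(\theta)$ are deterministic, bounded, and continuous on $[0,T]\times\R^d$, and that every $\Gamma[V_t]$ satisfies $LSI(a)$. Let $p_t$ be the law of the solution of
\[
d\xi_t=-[\lambda\xi_t+\nabla V_t(\xi_t)]\,dt+\sqrt{2\beta}\,dB_t,\qquad \xi_0\sim\rho_0,
\]
and let $\cL_t:=\beta\Delta-(\lambda\theta+\nabla V_t)\cdot\nabla$. Then
\begin{equation}\label{eq:diss}
\beta\KL{p_T}{\gamma}+2a\beta^2\int_0^T\KL{p_t}{\Gamma[V_t]}\,dt
\le\beta\KL{p_0}{\gamma}-\int_0^T\ang{p_t,\cL_tV_t}\,dt .
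\end{equation}
\end{lemma}

\section{Regret bound for the mean-field case}\label{sec:regret}

\subsection{Explicit lower bounds on the optimal value}
Center the feature map by setting $\bar\sigma(x,\theta):=\sigma(x,\theta)-\ang{\gamma,\sigma(x,\cdot)}$. For $c\in\R$ and $z=(x,y)$, define
\begin{equation}\label{eq:g}
\varphi_{c,z}:=2\big(r(\gamma,z)+c\big)\bar\sigma(x,\cdot),\qquad
g(c,z):=c^2+\beta\log\ang{\gamma,e^{-\varphi_{c,z}/\beta}} .
\end{equation}
The next lemma shows that $F(\gamma,z)-g(c,z)$ is a lower bound on $F(\cdot,z)$ for every $c$, and that it equals the minimum for a suitable $c$.

\begin{lemma}\label{lem:dual}
For all $\mu\in\cP_2(\R^d)$, $c\in\R$, and $z\in\R^{n+1}$,
\begin{equation}\label{eq:dual}
F(\mu,z)-F(\gamma,z)+g(c,z)=\big(\ang{\mu,\bar\sigma(x,\cdot)}-c\big)^2+\beta\KL{\mu}{\Gamma[\varphi_{c,z}]}\ \ge 0.
\end{equation}
This has two consequences.
\begin{enumerate}
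\item There is a continuous function $c^*$ with $|c^*|\le2C_\sigma$ such that $\Gamma[\varphi_{c^*(z),z}]$ is the unique minimizer of $F(\cdot,z)$, and $\min F(\cdot,z)=F(\gamma,z)-g(c^*(z),z)$.
\item For all $\mu\in\cP_2(\R^d)$,
\begin{equation}\label{eq:gap}
F(\mu,z)-\min F(\cdot,z)\le\beta\KL{\mu}{\Gamma[2r(\mu,z)\sigma(x,\cdot)]}.
\end{equation}
\end{enumerate}
\end{lemma}

Inequality \eqref{eq:gap} is the proximal Gibbs bound of \citet[Proposition 1]{NWS} and \citet[Lemma 3.4]{Chizat}. At $c=c^*(z)$, identity \eqref{eq:dual} reduces to \citet[Lemma 4.10]{BHZ}. We will instead hold $c$ fixed while $z$ moves. Because $\varphi_{c,z}$ has mean zero under $\gamma$, the function $g$ then varies slowly.

\begin{lemma}\label{lem:g}
The function $g$ is of class $C^2$. If $|c|\le2C_\sigma$ and $|y|\le C_z$, then
\[
|D_zg(c,z)|+|D^2_{zz}g(c,z)|\le C_*/\beta .
\]
\end{lemma}

\subsection{The duality method for dynamic regret}
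We keep the two constants of \cite{BHZ}:
\[
\alpha:=\frac{\lambda}{\beta}\exp\Big(-\frac{4C_\sigma(C_\sigma+C_z)}{\beta}\Big),
\qquad
C_{PL}:=\frac{2C_\sigma^2+\beta}{\alpha\beta^2-8C_\sigma^2C_1^2}.
\]
The second is defined only when its denominator is positive, and we need it only to state their bound.

\begin{theorem}\label{thm:main}
Let $E_0:=\E[F(\rho_0,Z_0)-F(\mu_0^*,Z_0)]$. For all $\lambda,\beta,T>0$,
\begin{equation}\label{eq:main}
\cR_D(T)\le\frac{E_0}{\alpha\beta}
+\frac{C_*C_{b,\Sigma}^2}{(\alpha\beta)^2(1\vee\alpha)\beta}\,T
+\frac{C_*C_{b,\Sigma}}{\alpha\beta^2}\,T .
\end{equation}
In particular, if $\alpha\beta^2>8C_\sigma^2C_1^2$, then
\begin{equation}\label{eq:BHZ}
\cR_D(T)\le2C_{PL}E_0+\frac{C_*C_{b,\Sigma}^2C_{PL}^2}{\alpha\beta}\,T
+C_*C_{b,\Sigma}C_{PL}\Big(\frac1\beta+\frac1{\beta^2}\Big)T .
\end{equation}
In both bounds, $C_*$ depends only on $C_\sigma,C_z,C_1,C_2$, and $C_3$.
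\end{theorem}

Inequality \eqref{eq:BHZ} is \citet[Theorem 4.13]{BHZ}. The bound \eqref{eq:main} also improves on it at high temperature. For fixed $\lambda$ and $\beta\to\infty$, we have $\alpha\beta\to\lambda$. The coefficient of $T$ in \eqref{eq:main} is then $O(1/\beta)$, whereas the one in \eqref{eq:BHZ} tends to $C_*C_{b,\Sigma}^2/\lambda^3$. Since no fixed measure does better than $\mu_t^*$ at any time, \eqref{eq:main} bounds the static regret as well.

\section{Future directions}\label{sec:future}
Two questions remain. First, \eqref{eq:main} grows exponentially in $1/\beta$ as $\beta\to0$, and we have no matching lower bound. Second, the finite-particle estimates of \cite{BHZ} involve another temperature condition, which comes from propagation of chaos. Our argument does not address that condition.

\begin{thebibliography}{99}

\bibitem[Bakry et~al.(2014)]{BGL}
Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

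\bibitem[Bayraktar et~al.(2026)]{BHZ}
Bayraktar, E., Han, B., and Zhang, Z. (2026). Continuous-time online learning via mean-field neural networks: Regret analysis in diffusion environments. arXiv:2604.10958.

\bibitem[Chizat(2022)]{Chizat}
Chizat, L. (2022). Mean-field Langevin dynamics: Exponential convergence and annealing. \emph{Transactions on Machine Learning Research}. arXiv:2202.01009.

\bibitem[Chizat and Bach(2018)]{CB}
Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[Dupuis and Ellis(1997)]{DE}
Dupuis, P. and Ellis, R.~S. (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

\bibitem[Gross(1975)]{Gross}
Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97:1061--1083.

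\bibitem[Guo et~al.(2022)]{GHLR}
Guo, W., Hur, Y., Liang, T., and Ryan, C. (2022). Online learning to transport via the minimal selection principle. \emph{Conference on Learning Theory}. arXiv:2202.04732.

\bibitem[Habring and Zach(2026)]{HZ}
Habring, A. and Zach, M. (2026). Forward-KL convergence of time-inhomogeneous Langevin diffusions. arXiv:2601.22349.

\bibitem[Holley and Stroock(1987)]{HS}
Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. \emph{Journal of Statistical Physics}, 46:1159--1194.

\bibitem[Mei et~al.(2018)]{MMN}
Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. \emph{Proceedings of the National Academy of Sciences}, 115:E7665--E7671.

\bibitem[Nitanda et~al.(2022)]{NWS}
Nitanda, A., Wu, D., and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:2201.10469.

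\bibitem[Otto and Villani(2000)]{OV}
Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173:361--400.

\bibitem[Pun et~al.(2023)]{PFS}
Pun, Y.-M., Farokhi, F., and Shames, I. (2023). Distributionally time-varying online stochastic optimization under Polyak-{\L}ojasiewicz condition with application in conditional value-at-risk statistical learning. arXiv:2309.09411.

\bibitem[Sznitman(1991)]{Sznitman}
Sznitman, A.-S. (1991). Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464, pages 165--251. Springer.

\bibitem[Xin et~al.(2026)]{XZZ}
Xin, Y., Zhan, J., and Zhang, Z. (2026). R\'enyi tracking bounds for Langevin dynamics with moving targets. arXiv:2609.17577.

\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:properties}}

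\begin{proof}[{\bf Proof of Lemma \ref{lem:tilt}}]
Put $\nu=\Gamma[V]$. Pinsker's inequality, applied in both directions, gives
\[
\|\nu-\gamma\|_1^2\le\KL{\nu}{\gamma}+\KL{\gamma}{\nu}=\frac1\beta\ang{\gamma-\nu,V}\le\frac{\|V\|_\infty}{\beta}\|\nu-\gamma\|_1. \qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:diss}}]
{\bf Step 1: Piecewise constant potentials}. Suppose that $V_t=V$ on $[t_0,t_1)$ and that $\KL{p_{t_0}}{\gamma}<\infty$. Set
\[
h(t):=\beta\KL{p_t}{\Gamma[V]}=\beta\KL{p_t}{\gamma}+\ang{p_t,V}+\beta\log\ang{\gamma,e^{-V/\beta}}.
\]
By (F3), $h(t)\le e^{-2a\beta(t-t_0)}h(t_0)$ on $[t_0,t_1]$. Hence
\[
h(t_1)+2a\beta\int_{t_0}^{t_1}h(t)\,dt\le h(t_0).
\]
It\^o's formula gives $\ang{p_{t_1}-p_{t_0},V}=\int_{t_0}^{t_1}\ang{p_t,\cL_tV}\,dt$, so this is \eqref{eq:diss} on $[t_0,t_1]$. Summing over consecutive intervals proves \eqref{eq:diss} for potentials that are piecewise constant in time.

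{\bf Step 2: The limit}. Let $V^k_t:=V_{\lfloor kt\rfloor/k}$. Define $\xi^k$, $p^k$, and $\cL^k$ from $V^k$, with the same $\xi_0$ and $B$. With $L:=\lambda+\|D^2_{\theta\theta}V\|_\infty$, Gr\"onwall's inequality yields
\[
\sup_{t\le T}|\xi^k_t-\xi_t|\le e^{LT}\int_0^T|\nabla V^k_t(\xi_t)-\nabla V_t(\xi_t)|\,dt .
\]
The right-hand side is bounded by a deterministic constant and tends to zero on every path. Thus $p^k_t\to p_t$ weakly for each $t$. Also $\Gamma[V^k_t]\to\Gamma[V_t]$ weakly, by bounded convergence. The function $(t,\theta)\mapsto\cL_tV_t(\theta)$ is continuous with at most linear growth, and $\sup_{t\le T}\E_B|\xi_t|<\infty$. Dominated convergence therefore gives
\[
\int_0^T\ang{p^k_t,\cL^k_tV^k_t}\,dt\longrightarrow\int_0^T\ang{p_t,\cL_tV_t}\,dt .
\]
Apply Step 1 to $V^k$ and let $k\to\infty$, using (F4) and Fatou's lemma on the left-hand side of \eqref{eq:diss}.
\end{proof}

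\section{Proofs of Section \ref{sec:regret}}

\subsection{Explicit lower bounds on the optimal value}

\begin{proof}[{\bf Proof of Lemma \ref{lem:dual}}]
Write $m=\ang{\mu,\bar\sigma(x,\cdot)}$ and $r_0=r(\gamma,z)$, so that $r(\mu,z)=r_0+m$. By \eqref{eq:centered} and \eqref{eq:g},
\begin{align*}
F(\mu,z)-F(\gamma,z)&=\beta\KL{\mu}{\gamma}+2r_0m+m^2,\\
\beta\KL{\mu}{\Gamma[\varphi_{c,z}]}&=\beta\KL{\mu}{\gamma}+2(r_0+c)m+g(c,z)-c^2 .
\end{align*}
Adding $(m-c)^2$ to the second line proves \eqref{eq:dual}.

The function $c-\ang{\Gamma[\varphi_{c,z}],\bar\sigma(x,\cdot)}$ is continuous in $(c,z)$. Since $|\bar\sigma|\le2C_\sigma$, the intermediate value theorem gives a zero $c^*(z)\in[-2C_\sigma,2C_\sigma]$. For this $c$, the right-hand side of \eqref{eq:dual} vanishes exactly at $\mu=\Gamma[\varphi_{c,z}]$. This identifies the unique minimizer and the minimum. The zero is unique, because it equals the mean of $\bar\sigma(x,\cdot)$ under the minimizer. Hence $c^*$ is a bounded function with a closed graph, and so is continuous.

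For the second claim, take $c=m$. Then $\varphi_{m,z}$ differs from $2r(\mu,z)\sigma(x,\cdot)$ by a constant, so the two have the same Gibbs measure. Applying \eqref{eq:dual} first to the minimizer and then to $\mu$, we get
\[
F(\mu,z)-\min F(\cdot,z)\le F(\mu,z)-F(\gamma,z)+g(m,z)=\beta\KL{\mu}{\Gamma[\varphi_{m,z}]}. \qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:g}}]
Write $\varphi=\varphi_{c,z}$ and $\pi=\Gamma[\varphi]$. Assumption \ref{A:sigma} allows two differentiations in $(c,z)$ under the integral sign, with continuous derivatives. Since $\ang{\gamma,\varphi}=0$ for all $z$, the functions $D_z\varphi$ and $D^2_{zz}\varphi$ also have mean zero under $\gamma$. Therefore
\[
D_zg=\ang{\gamma-\pi,D_z\varphi},\qquad
D^2_{zz}g=\ang{\gamma-\pi,D^2_{zz}\varphi}+\frac1\beta\,\mathrm{Cov}_\pi(D_z\varphi).
\]
In the stated range of $c$ and $y$, the quantities $|\varphi|$, $|D_z\varphi|$, and $|D^2_{zz}\varphi|$ are at most $C_*$. The claim follows from Lemma \ref{lem:tilt} and the bound $|\mathrm{Cov}_\pi(D_z\varphi)|\le\ang{\pi,|D_z\varphi|^2}$.
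\end{proof}

\subsection{The duality method for dynamic regret}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
{\bf Step 1: A nonnegative process}. Fix $c:=c^*(Z_0)$, which is $\cF_0^W$-measurable, and define
\begin{equation}\label{eq:Lambda}
\Lambda_t:=\beta\KL{\rho_t}{\gamma}+r(\rho_t,Z_t)^2-r(\gamma,Z_t)^2+g(c,Z_t).
\end{equation}
By \eqref{eq:centered} and Lemma \ref{lem:dual}, we have $\Lambda_T\ge0$ and $\E[\Lambda_0]=E_0$. Next, set
\[
V_t:=2r(\rho_t,Z_t)\sigma(X_t,\cdot),\qquad h_t:=\beta\KL{\rho_t}{\Gamma[V_t]}.
\]
Inequality \eqref{eq:gap} gives $\cR_D(T)\le\E\int_0^Th_t\,dt$, so it suffices to bound this integral.

{\bf Step 2: The increment of $\Lambda$}. Since $\|V_t\|_\infty\le2C_\sigma(C_\sigma+C_z)$, fact (F1) shows that $\Gamma[V_t]$ satisfies $LSI(\alpha)$. For almost every data path, Lemma \ref{lem:diss} applies to \eqref{eq:MV} and controls the first term of \eqref{eq:Lambda}:
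\begin{equation}\label{eq:inc1}
\beta\KL{\rho_T}{\gamma}-\beta\KL{\rho_0}{\gamma}+2\alpha\beta\int_0^Th_t\,dt\le-\int_0^T\ang{\rho_t,\cL_tV_t}\,dt .
\end{equation}
The right-hand side is bounded by a deterministic constant. In particular, $\KL{\rho_T}{\gamma}$ and $\int_0^Th_t\,dt$ are integrable.

For the other three terms we use It\^o's formula. Stack the coefficients of \eqref{eq:data} so that $dZ_t=b_t\,dt+\Sigma_t\,dW_t$, and put
\[
\cA_t\psi:=b_t\cdot D_z\psi+\tfrac12\tr\big[\Sigma_t\Sigma_t^\top D^2_{zz}\psi\big],\qquad
K_t:=|b_t|+|\Sigma_t\Sigma_t^\top| .
\]
Since $|\Sigma\Sigma^\top|=|\Sigma_1^\top\Sigma_1+\Sigma_2^\top\Sigma_2|\le|\Sigma_1\Sigma_1^\top|+|\Sigma_2\Sigma_2^\top|$, we have $\E[K_t^2]^{1/2}\le4C_{b,\Sigma}$. Define
\[
\ell(z,\theta,\theta'):=\big(\sigma(x,\theta)-y\big)\big(\sigma(x,\theta')-y\big),
\qquad\text{so that}\qquad r(\mu,z)^2=\ang{\mu^{\otimes2},\ell(z,\cdot,\cdot)}.
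\]
Let $\theta'_t$ solve \eqref{eq:MV} with the same data and an independent copy of $(\theta_0,B)$. Given the data, $(\theta_t,\theta'_t)$ has the law $\rho_t^{\otimes2}$. Apply It\^o's formula to $\ell(Z_t,\theta_t,\theta'_t)$, to $r(\gamma,Z_t)^2$, and to $g(c,Z_t)$. The three Brownian motions are independent, so there are no cross variations between them. All first derivatives are bounded along the paths and $\E\int_0^T|\Sigma_t|^2dt<\infty$, so the stochastic integrals have mean zero. With $\cA_t\ell$ and $\cA_tg$ evaluated at $z=Z_t$, we obtain
\begin{align}
\E\big[r(\rho_T,Z_T)^2-r(\rho_0,Z_0)^2\big]&=\E\int_0^T\big(\ang{\rho_t^{\otimes2},\cA_t\ell}+\ang{\rho_t,\cL_tV_t}\big)\,dt,\label{eq:inc2}\\
\E\big[r(\gamma,Z_T)^2-r(\gamma,Z_0)^2\big]&=\E\int_0^T\ang{\gamma^{\otimes2},\cA_t\ell}\,dt,\label{eq:inc3}\\
\E\big[g(c,Z_T)-g(c,Z_0)\big]&=\E\int_0^T\cA_tg\,dt .\label{eq:inc4}
\end{align}
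In \eqref{eq:inc2}, each of the two copies contributes $r(\rho_t,Z_t)\ang{\rho_t,\cL_t\sigma(X_t,\cdot)}=\frac12\ang{\rho_t,\cL_tV_t}$.

Take the expectation of \eqref{eq:inc1}, add \eqref{eq:inc2} and \eqref{eq:inc4}, and subtract \eqref{eq:inc3}. The terms with $\cL_tV_t$ cancel. Since $\E[\Lambda_T-\Lambda_0]\ge-E_0$, we are left with
\begin{equation}\label{eq:balance}
2\alpha\beta\,\E\int_0^Th_t\,dt\le E_0+\E\int_0^T\big(\ang{\rho_t^{\otimes2}-\gamma^{\otimes2},\cA_t\ell}+\cA_tg\big)\,dt .
\end{equation}

{\bf Step 3: The error term}. Lemma \ref{lem:g} gives $|\cA_tg|\le C_*K_t/\beta$. For $|y|\le C_z$, the function $\sigma(x,\theta)-y$ and its first two derivatives in $z$ are bounded by $C_*$ and are $C_*$-Lipschitz in $\theta$. By the product rule, $\cA_t\ell$ is bounded by $C_*K_t$ and is $C_*K_t$-Lipschitz in each of $\theta$ and $\theta'$. Writing $\rho_t^{\otimes2}-\gamma^{\otimes2}=(\rho_t-\gamma)\otimes\rho_t+\gamma\otimes(\rho_t-\gamma)$, we find
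\[
\ang{\rho_t^{\otimes2}-\gamma^{\otimes2},\cA_t\ell}\le C_*K_t\|\rho_t-\gamma\|_{BL}.
\]
Moreover,
\[
\|\rho_t-\gamma\|_{BL}\le\|\rho_t-\Gamma[V_t]\|_{BL}+\|\Gamma[V_t]-\gamma\|_1\le\sqrt{\frac{2h_t}{(1\vee\alpha)\beta}}+\frac{C_*}{\beta}.
\]
Here the first term is bounded by Pinsker's inequality if $\alpha\le1$ and by (F2) if $\alpha>1$, and the second by Lemma \ref{lem:tilt}. By Young's inequality, the integrand on the right of \eqref{eq:balance} is therefore at most
\[
\alpha\beta h_t+\frac{C_*K_t^2}{\alpha\beta\,(1\vee\alpha)\beta}+\frac{C_*K_t}{\beta}.
\]
Moving the first term to the left of \eqref{eq:balance} and dividing by $\alpha\beta$ proves \eqref{eq:main}.

Finally, if $\alpha\beta^2>8C_\sigma^2C_1^2$, then $C_{PL}\ge1/(\alpha\beta)$. Since also $1\vee\alpha\ge\alpha$, each term of \eqref{eq:main} is at most the corresponding term of \eqref{eq:BHZ}.
\end{proof}

\end{document}
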